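# Online Clustering of Bandits via One Gaussian Integral

Claude

*Autonomous unpublished manuscript*

## Abstract

In online clustering of bandits, a learner serves $u$ users who fall into $m$ unknown groups. Li, Liu, Dai and Lui (2025) proposed UniCLUB and bounded its regret by $O\big(\frac{ud}{\gamma^2\lambda_x}\log T+d\sqrt{mT}\log T\big)$. Their proof combines a self-normalized martingale inequality with a matrix Chernoff bound. We give a short, self-contained proof that never bounds the smallest eigenvalue of a design matrix. One Gaussian integral yields both the radius needed for clustering and the ellipsoid needed for optimism, with the original constants.

The statement needs one correction: the edge-deletion test must be applied at the end of exploration, rather than in every round. We prove that the bound is false without this correction. A short corollary gives the original regret guarantee for an unknown gap, with a better first term.

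## 1 Introduction

A contextual linear bandit algorithm repeatedly chooses an item whose mean reward is linear in its $d$ features. In *online clustering of bandits* (Gentile et al., 2014), the linear function depends on the user, and users in the same hidden cluster share it. Learning each user separately gives regret $\widetilde O(d\sqrt{uT})$, whereas knowing the clusters gives $\widetilde O(d\sqrt{mT})$.

Li et al. (2025) showed how to reach the second rate under weak assumptions. Their contexts need only be bounded and i.i.d., with a second-moment matrix whose least eigenvalue $\lambda_x$ is positive. Their algorithm UniCLUB explores uniformly until it can resolve the gap $\gamma$ between clusters, and then uses upper confidence bounds (UCB). To show that clustering succeeds, they bound each user's estimation error in a data-dependent norm. They then convert this to the Euclidean norm by matrix concentration. This suggests a question:

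> *Can the Euclidean error be controlled directly, by the argument that already gives the UCB confidence ellipsoid?*

It can, by changing one coefficient in that argument from $1/2$ to $1$.

**Main contributions.**

- We prove the main theorem of Li et al. (their Theorem 1) with the same assumptions, exploration length, deletion threshold and UCB index. The only probability inequalities we import are Ville's inequality and the Chernoff bound for a binomial variable.
- We show that the timing of the deletion test has to be corrected. The printed pseudocode tests in every round, and either its early tests or its late tests can cause regret $\Omega(\sqrt{uT})$.
- We obtain the unknown-gap bound of their Theorem 3 from a small variant of the same algorithm, saving a factor $1/\lambda_x$ in the first term.

**Table 1: The two proofs of the UniCLUB bound.**

| Step | Li et al. (2025) | This paper |
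|---|---|---|
| Confidence ellipsoid | Cited self-normalized inequality, bias and noise decomposition | Lemma 1 with $c=1/2$ |
| Euclidean radius | The above, cited matrix Chernoff bound, conversion of norms | Lemma 1 with $c=1$ |
| Exploration length | Inversion of the radius by an auxiliary lemma | Substitution |
| Sum of UCB widths | Elliptical potential | Elliptical potential |

Section 2 discusses earlier work, Section 3 gives the setting and algorithms, and Section 4 states the results. Appendix A contains the whole proof of the main theorem. All statements about Li et al. (2025) refer to the arXiv version of January 2025.

## 2 Related Work

Gentile et al. (2014) introduced clustering by edge deletion. Li and Zhang (2018) and Li et al. (2019) developed cascading and set-based versions. These analyses, like that of Li et al. (2025), go through a lower bound on the smallest eigenvalue of each user's design matrix. Ghosh et al. (2021) cluster once after an initial learning period and choose the resolution from the horizon, under stronger assumptions on the contexts. We use both of these ideas.

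Our main tool is the method of mixtures (de la Peña et al., 2004; Abbasi-Yadkori et al., 2011). Part (a) of Lemma 1 is known: it is the ellipsoid of Abbasi-Yadkori et al., in the slightly sharper form given by Flynn et al. (2023). The final summation of UCB widths also follows Abbasi-Yadkori et al. We reprove both.

Tempering a likelihood so that a population distance appears in the exponent is a classical device (Zhang, 2006). Ziemann (2024) used it to avoid lower-tail bounds on empirical covariances in Gaussian autoregression. Oliveira (2016) used Gaussian smoothing to prove such lower-tail bounds. What we add is part (b) of Lemma 1, where a truncated compensator and a reflection turn this device into exactly the radius used by UniCLUB.

## 3 Stochastic Context Setting

### 3.1 Problem Setting

Write $\|x\|$ for the Euclidean norm and $\|x\|_M^2=x^\top Mx$. Each user $i\in[u]$ has an unknown vector $\theta_i\in\mathbb R^d$ with $\|\theta_i\|\le1$. The users are partitioned into unknown clusters $\mathcal I_1,\dots,\mathcal I_m$.

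In round $t=1,\dots,T$, where $T\ge2$, the learner sees a user $i_t$ and a list $\mathcal D_t$ of $K$ feature vectors. It picks $x_t\in\mathcal D_t$ and receives
$$r_t=x_t^\top\theta_{i_t}+\eta_t\in[-1,1].$$
Conditionally on everything that precedes $r_t$, the noise satisfies $\mathbb E\,e^{s\eta_t}\le e^{s^2/2}$ for all real $s$. If $x_t^*$ maximizes $x^\top\theta_{i_t}$ over $\mathcal D_t$, the regret is
$$R(T)=\sum_{t=1}^T(x_t^*-x_t)^\top\theta_{i_t}.$$
Each term is at most $2$. The assumptions are those of Li et al.

**Assumption 1 (Uniform users).** The user $i_t$ is uniform on $[u]$ and independent of the past.

**Assumption 2 (Separated clusters).** If $i$ and $k$ share a cluster, then $\theta_i=\theta_k$. Otherwise $\|\theta_i-\theta_k\|\ge\gamma>0$.

**Assumption 3 (Diverse contexts).** The vectors in $\mathcal D_t$ are independent copies of a random vector $X$, independent of $i_t$ and the past. They satisfy $\|X\|\le L$ and $\lambda_{\min}(\mathbb E[XX^\top])=\lambda_x>0$.

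**Remark 1.** As in the original theorem, $O(\cdot)$ hides dependence on $L$ and on the ridge parameter $\lambda$. It hides nothing else. We have $\gamma\le2$, automatically if $m\ge2$ and by convention if $m=1$. Assumption 2 remains true when $\gamma$ is decreased, so we normalize
$$\gamma\le\min\{2,\,4/L\}.\tag{1}$$
This changes nothing for $L\le2$. For larger $L$ it multiplies $1/\gamma^2$ by at most the constant $L^2/4$ (see also Remark 4).

### 3.2 Key Technique

For a fixed vector $v$, the method of mixtures multiplies the factors $\exp\big(\eta_tv^\top x_t-\tfrac12(v^\top x_t)^2\big)$, each of conditional mean at most $1$. Replace $\tfrac12$ by $1$. During uniform exploration the mean is then at most $\mathbb E\,e^{-(v^\top X)^2/2}$, which is at most $e^{-\lambda_x\|v\|^2/4}$ for short $v$. We can therefore add $\lambda_x\|v\|^2/4$ to the exponent for every sample and still have a supermartingale. After integration over $v$, this added term controls the Euclidean error.

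### 3.3 UniCLUB: The Case of Known $\gamma$

For a set $V$ of users, let $n_{V,t}$ count the rounds $s\le t$ with $i_s\in V$, and put
$$M_{V,t}=\lambda I+\sum_{s\le t:\,i_s\in V}x_sx_s^\top,\qquad \hat\theta_{V,t}=M_{V,t}^{-1}\sum_{s\le t:\,i_s\in V}r_sx_s .$$
Let $\ell=\log(uT)$ and $\Lambda(n)=d\log\big(1+\frac{nL^2}{\lambda d}\big)$. With their choice $\delta=1/T$, the parameters of Li et al. are
$$f(n)=\frac{\sqrt{2\ell+\Lambda(n)}+\sqrt\lambda}{\sqrt{\lambda+n\lambda_x/2}},\qquad \beta=\sqrt{2\log T+\Lambda(T)}+\sqrt\lambda,$$
$$T_0=\Big\lfloor 16u\ell+4u\max\Big\{\frac{8L^2}{\lambda_x}\log(udT),\ \frac{512\,d\ell}{\gamma^2\lambda_x}\Big\}\Big\rfloor .$$

> **Algorithm 1 (UniCLUB, testing at time $T_0$).**
>
> 1. In rounds $t\le T_0$, pick one of the $K$ arms uniformly at random.
> 2. After round $T_0$, set $N_i=n_{\{i\},T_0}$ and $\hat\theta_i=\hat\theta_{\{i\},T_0}$. From the complete graph on $[u]$, delete every edge $\{i,k\}$ with $\|\hat\theta_i-\hat\theta_k\|>f(N_i)+f(N_k)$.
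> 3. In rounds $t>T_0$, let $V$ be the connected component of $i_t$. Pick $x\in\mathcal D_t$ maximizing the index $x^\top\hat\theta_{V,t-1}+\beta\|x\|_{M_{V,t-1}^{-1}}$.

The pseudocode of Li et al. differs only in step 2. It tests the edges at $i_t$ after every round, using the current counts and estimates. Their justification of the radius $f$, however, requires uniform sampling and a minimum sample size (their Lemma 2). It covers the test at time $T_0$, but neither the earliest tests nor those after $T_0$. Algorithm 1 is thus the version their argument supports.

### 3.4 The Case of Unknown $\gamma$

Let $B=ud\log T/\lambda_x$ and $g=\min\{(B/T)^{1/6},\,2,\,4/L\}$.

> **Algorithm 2.** Run Algorithm 1 with $g$ in place of $\gamma$. In step 3, consider only the arms $x$ with $x^\top\hat\theta_{i_t}\ge\max_{y\in\mathcal D_t}y^\top\hat\theta_{i_t}-Lg/2$, where $\hat\theta_{i_t}$ is the estimate from step 2.

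This takes the place of the phased algorithm PhaseUniCLUB of Li et al. Both algorithms use the horizon $T$.

## 4 Theoretical Analysis

The following three results are proved in Appendices A, B and C respectively.

**Theorem 1 (Regret of UniCLUB).** *Under Assumptions 1–3, with $\gamma$ known, Algorithm 1 satisfies*
$$\mathbb E[R(T)]=O\Big(\frac{ud}{\gamma^2\lambda_x}\log T+d\sqrt{mT}\log T\Big).$$

**Theorem 2 (Regret for an unknown gap).** *Under Assumptions 1–3, Algorithm 2 satisfies*
$$\mathbb E[R(T)]=O\Big(\frac{ud}{\gamma^5\lambda_x}\log T+\Big(\frac{ud}{\lambda_x}\log T\Big)^{2/3}T^{1/3}+d\sqrt{mT}\log T\Big).$$

**Remark 2.** The bound stated for PhaseUniCLUB has $\lambda_x^2$ in the first denominator and is otherwise the same. Since $\lambda_x\le L^2/d$, the bound of Theorem 2 is at least as strong.

**Proposition 1 (The correction is necessary).** *Consider either of the following:*

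1. *UniCLUB with a test after every round $t>T_0$, or PhaseUniCLUB as printed;*
2. *UniCLUB with a test after every round $t\le T_0$.*

*In each case there are instances satisfying Assumptions 1–3, with $u\to\infty$ and $T=u^{30}$, on which*
$$\mathbb E[R(T)]=\Omega(\sqrt{uT})=\Omega(T^{31/60}).$$
*In these instances $L,\lambda,\gamma,m$ are fixed, and $d,K,1/\lambda_x$ are at most polylogarithmic in $T$.*

**Remark 3.** The stated upper bounds do not depend on $K$ and equal $\widetilde O(\sqrt T)$ on these instances. Hence they cannot hold for the literal pseudocode. Proposition 1 is not used in the proofs of the theorems.

## 5 Conclusion

One supermartingale supplies both confidence bounds that UniCLUB needs, so its regret guarantee can be proved without matrix concentration. The same argument handles an unknown gap. We have not treated the set-based and smoothed adversarial results of Li et al.

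## A Theoretical Analysis of UniCLUB

By the AM–GM inequality,
$$\log\det(M_{V,t}/\lambda)\le d\log\frac{\operatorname{tr}M_{V,t}}{\lambda d}\le\Lambda(n_{V,t}).\tag{2}$$

**Lemma 1.** *Fix $\delta\in(0,1)$ and a set $V$ of users with a common vector $\theta$. Drop the subscript $V$ and let $\varepsilon_t=\hat\theta_{V,t}-\theta$. Each of the following holds with probability at least $1-\delta$:*

$$\text{(a)}\qquad \|\varepsilon_t\|_{M_t}^2\le2\log\tfrac1\delta+\Lambda(n_t)+\lambda\qquad\text{for all }t;$$

$$\text{(b)}\qquad \tfrac{n_t\lambda_x}{2}\min\{\|\varepsilon_t\|^2,L^{-2}\}\le2\log\tfrac1\delta+\Lambda(n_t)+\tfrac\lambda2\qquad\text{for all }t\le T_0 .$$

*Proof.* Let $Q_t$ denote the left-hand side. For (a), take $c=\tfrac12$ and $\psi=0$. For (b), restrict to $t\le T_0$ and take
$$c=1,\qquad\psi(v)=\tfrac{\lambda_x}{4}\min\{\|v\|^2,2L^{-2}\}.$$
Define
$$F_t(v)=v^\top M_t\varepsilon_t-c\|v\|_{M_t}^2+n_t\psi(v),\qquad Z_t=\int_{\mathbb R^d}e^{F_t(v)}\,dv .$$

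*Upper bound on $Z_t$.* We have $M_t\varepsilon_t=\sum_{s\le t:\,i_s\in V}\eta_sx_s-\lambda\theta$. So $e^{F_t(v)}$ changes only when $i_t\in V$, and is then multiplied by
$$\exp\big(\eta_tv^\top x_t-c(v^\top x_t)^2+\psi(v)\big).$$
The mean of this factor over the noise is at most $\exp\big(-(c-\tfrac12)(v^\top x_t)^2+\psi(v)\big)$. In case (a) this equals $1$.

In case (b), $x_t$ has the law of $X$ given $i_t$ and the past. The factor therefore has conditional mean at most $1$, provided that
$$\mathbb E\,e^{-(v^\top X)^2/2}\le e^{-\psi(v)}.\tag{3}$$
If $\|v\|^2\le2L^{-2}$, then $y=(v^\top X)^2/2$ lies in $[0,1]$, where $e^{-y}\le1-y/2$. The left side of (3) is then at most $1-\lambda_x\|v\|^2/4\le e^{-\psi(v)}$. Outside this ball, the left side is nonincreasing along rays and the right side is constant. This proves (3).

In both cases $e^{F_t(v)}$ is a nonnegative supermartingale, and by Tonelli's theorem so is $Z_t$. Completing the square in $F_0(v)=-\lambda v^\top\theta-c\lambda\|v\|^2$ evaluates $Z_0$. By Ville's inequality, with probability at least $1-\delta$, for all $t$ under consideration,
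$$Z_t\le\frac{Z_0}\delta=\frac1\delta\Big(\frac{\pi}{c\lambda}\Big)^{d/2}e^{\lambda\|\theta\|^2/(4c)}.\tag{4}$$

*Lower bound on $Z_t$.* Reflect about $\varepsilon_t$. For every $w$,
$$\frac{F_t(\varepsilon_t+w)+F_t(\varepsilon_t-w)}2=(1-c)\|\varepsilon_t\|_{M_t}^2+n_t\frac{\psi(\varepsilon_t+w)+\psi(\varepsilon_t-w)}2-c\|w\|_{M_t}^2 .$$
The first two terms on the right sum to at least $Q_t/2$. In case (a) this is an equality. In case (b) it follows from $\|\varepsilon_t+w\|^2+\|\varepsilon_t-w\|^2\ge2\|\varepsilon_t\|^2$ and the inequality $\min\{a,k\}+\min\{b,k\}\ge\min\{a+b,k\}$ for $a,b,k\ge0$. By convexity of the exponential,
$$Z_t=\int\frac{e^{F_t(\varepsilon_t+w)}+e^{F_t(\varepsilon_t-w)}}2\,dw\ \ge\ e^{Q_t/2}\int e^{-c\|w\|_{M_t}^2}\,dw=\frac{e^{Q_t/2}\,(\pi/c)^{d/2}}{\sqrt{\det M_t}} .$$
Comparing with (4), and using (2) and $\|\theta\|\le1$, gives $Q_t\le2\log\frac1\delta+\Lambda(n_t)+\frac\lambda{2c}$. ∎

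From now on assume $T\ge\max\{3,\,1+L^2/\lambda,\,e^\lambda\}$, since otherwise $R(T)\le2T=O(1)$. Then
$$\Lambda(T)\le2d\log T,\qquad\lambda\le\log T,\qquad1\le\beta\le3\sqrt{d\log T}.\tag{5}$$

**Lemma 2.** *Suppose $T>T_0$. With probability at least $1-2/T$,*
$$\|\hat\theta_i-\theta_i\|\le f(N_i)<\gamma/4\qquad\text{for all }i\in[u].\tag{6}$$
*This does not require Assumption 2. If (6) and Assumption 2 hold, the components of the graph are the true clusters.*

*Proof.* Fix $i$. The count $N_i$ is binomial with mean $T_0/u\ge\max\{15\ell,\ 2048\,d\ell/(\gamma^2\lambda_x)\}$. It is at least half its mean, except with probability $e^{-15\ell/8}\le1/(uT)$. In that case (5) gives
$$f(N_i)\le\frac{3\sqrt{d\ell}}{\sqrt{512\,d\ell}/\gamma}<\frac\gamma4 .$$
Write $\rho=f(N_i)$, so that $\rho<\min\{1/2,1/L\}$ by (1). Apply Lemma 1(b) with $V=\{i\}$ and $\delta=1/(uT)$. Using $\rho^2<1/2$ and then the definition of $f$, we get
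$$\tfrac{N_i\lambda_x}2\min\{\|\hat\theta_i-\theta_i\|^2,L^{-2}\}\le2\ell+\Lambda(N_i)+\lambda-\lambda\rho^2\le\tfrac{N_i\lambda_x}2\rho^2 .$$
Since $\rho<1/L$, this forces $\|\hat\theta_i-\theta_i\|\le\rho$. A union bound over both events and all users proves (6).

Under (6), two users in one cluster have estimates within $f(N_i)+f(N_k)$ of each other, so their edge stays. Two users in different clusters have estimates more than $\gamma/2>f(N_i)+f(N_k)$ apart, so their edge is deleted. ∎

**Proof of Theorem 1.** Recall that $B=ud\log T/\lambda_x$. Since $\lambda_x\le L^2$ and $\gamma\le2$, we have $ud\log T=O(B/\gamma^2)$. Either $T\le ud$, or every logarithm in $T_0$ is at most $2\log T$. In both cases exploration costs at most
$$2\min\{T,T_0\}=O(B/\gamma^2).\tag{7}$$

Now let $T>T_0$. Apply Lemma 2, and apply Lemma 1(a) to each true cluster with $\delta=1/T$. The total failure probability is at most $(m+2)/T$. It contributes at most $2m+4=O(B/\gamma^2)$ to the expected regret. Suppose that nothing fails.

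In round $t$, let $M$ and $\hat\theta$ be the statistics at time $t-1$ of the true cluster of $i_t$, and put $w_t=\|x_t\|_{M^{-1}}$. Then $\|\hat\theta-\theta_{i_t}\|_M\le\beta$. For $t>T_0$ the algorithm uses exactly these statistics, so by Cauchy–Schwarz and the choice of $x_t$,
$$x_t^{*\top}\theta_{i_t}\le x_t^{*\top}\hat\theta+\beta\|x_t^*\|_{M^{-1}}\le x_t^\top\hat\theta+\beta w_t\le x_t^\top\theta_{i_t}+2\beta w_t .\tag{8}$$
As $\beta\ge1$, the regret of this round is at most $2\beta\min\{1,w_t\}$.

Round $t$ multiplies $\det M$ by $1+w_t^2$. Hence, by (2) and (5),
$$\sum_{t=1}^T\min\{1,w_t^2\}\le2\sum_{t=1}^T\log(1+w_t^2)=2\sum_{j=1}^m\log\det(M_{\mathcal I_j,T}/\lambda)\le4md\log T .$$
By Cauchy–Schwarz, the regret after $T_0$ is at most $2\beta\sqrt{4mdT\log T}\le12\,d\sqrt{mT}\log T$. ∎

**Remark 4.** The proof above gives the guarantee on every instance. If $L>2$ and one declines to normalize the input $\gamma$ as in (1), the theorem still holds, but for the first inequality in (6) we then rely on the original argument.

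By Tropp (2012, Corollary 5.2), a sum of $n$ independent copies of $XX^\top$ has least eigenvalue at least $n\lambda_x/2$, except with probability $de^{-n\lambda_x/(8L^2)}$. Condition on the arrivals and take $n=N_i\ge T_0/(2u)$, which makes this probability at most $1/(uT)$. Lemma 1(a) with $\delta=1/(uT)$ then gives $\|\hat\theta_i-\theta_i\|\le f(N_i)$. No other step uses $\gamma\le4/L$.

## B Theoretical Analysis for an Unknown Gap

**Proof of Theorem 2.** If $g<(B/T)^{1/6}$, then $T=O(B)$, and so $R(T)\le2T=O(B^{2/3}T^{1/3})$. Assume therefore that $g^6=B/T$. By (7), exploration costs $O(B/g^2)=O(B^{2/3}T^{1/3})$, and we may assume $T>T_0$.

By Lemma 2, except with probability $2/T$, every estimated reward $x^\top\hat\theta_i$ is within $Lg/4$ of $x^\top\theta_i$. On this event the restriction in Algorithm 2 retains $x_t^*$, and every retained arm has regret at most $Lg$.

If $g\le\gamma$, then Assumption 2 holds with gap $g$. The proof of Theorem 1 applies unchanged, because (8) compares $x_t$ only with $x_t^*$. If $g>\gamma$, the regret after $T_0$ is at most $LgT=LB/g^5\le LB/\gamma^5$. ∎

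## C Necessity of the Correction

PhaseUniCLUB uses the same index and test as UniCLUB, but pools data over $i_t$ and its neighbours. After an initial uniform period, it runs phases $s=0,1,\dots$ of length $8^sC$, where $C=2048\,ud\ell/\lambda_x$. The first $2^sC$ rounds of phase $s$ are uniform, and every round of a phase ends with a test. This is the choice $\alpha=2$ used for Theorem 3 of Li et al.

**Proof of Proposition 1.** Put $n=T/u$, $\Delta=n^{-1/2}$, $L=1$ and $K=\lceil4d\log T\rceil$. We write "w.h.p." for "with probability $1-o(1)$". All claims about arrival and pull counts follow from the Chernoff bound and a union bound over users. Both constructions have the following properties.

- We have $\lambda\le1$, and every arm is a multiple of a basis vector $e_k$. All design matrices are therefore diagonal.
- The first two coordinates of every $\theta_i$ are $\mu_1=\frac12$ and $\mu_2=\frac12-\Delta$. Rewards in these two directions are noiseless.
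- Every arm other than $e_1$ has regret at least $\Delta$.
- Each of $e_1,e_2$ has probability at least $1/(2d)$, so w.h.p. both are offered in every round.
- At most $u^{12}$ rounds are uniform. For PhaseUniCLUB their number is $O(C^{2/3}T^{1/3})$ with $C=O(u\log u)$.

For $k\in\{1,2\}$, let $\lambda+s_k$ be the $k$th diagonal entry of the pooled matrix. The index of $e_k$ is $U_k=\mu_ks_k/(\lambda+s_k)+\beta/\sqrt{\lambda+s_k}$, so
$$\mu_k+\frac{\beta-1/2}{\sqrt{\lambda+s_k}}\le U_k\le\mu_k+\frac{\beta}{\sqrt{\lambda+s_k}} .\tag{9}$$

*It suffices to show that w.h.p. no edge survives round $T/4$.* Suppose that none does. W.h.p. each user arrives in at least $0.7n$ UCB rounds after that time. If some user makes fewer than $n/8$ suboptimal pulls in total, then at its last UCB pull of $e_1$ we have $s_1\ge n/2$ and $\lambda+s_2\le n/4$. By (9),
$$U_2-U_1\ge\frac{(2-\sqrt2)\beta-2}{\sqrt n}>0$$
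for large $u$, which is a contradiction. Hence w.h.p. $R(T)\ge un\Delta/8=\sqrt{uT}/8$.

*Case 1: late tests.* Take $d=3$, $\lambda=1$ and $X$ uniform on $\{e_1,e_2,e_3\}$. There are two clusters, and in cluster $j$ the reward of $e_3$ is uniform on $[-1/j,0]$. Thus $\lambda_x=1/3$, $\gamma=1/4$ and $\beta\le3\sqrt{\log T}$.

W.h.p. each user pulls $e_3$ at least $100\log T$ times before the first UCB round. The index of $e_3$ then stays at most $0.3$, whereas $U_1\ge\frac12$. So no UCB round selects $e_3$.

By pigeonhole, $[T/8,T/4]$ contains a fixed window $W$ of $u^{15}$ consecutive UCB rounds. Let $h_i$ count the uniform pulls of $e_3$ by user $i$ before $W$, and let $y_i$ be the sum of their rewards divided by $1+h_i$. Throughout $W$, the third coordinate of that user's estimate equals $y_i$.

Condition on the users and arms of the uniform rounds, with all $h_i\ge1$. The $y_i$ are then independent, with densities at most $2(1+h_i)=O(u^{12})$. W.h.p. every user has $n/16$ arrivals before $W$, so all thresholds in $W$ are $O(\sqrt{\log T/n})$. The probability that some pair $y_i,y_k$ is this close is
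$$O\big(u^2\cdot u^{12}\cdot u^{-29/2}\sqrt{\log u}\big)=o(1).$$
W.h.p. every user arrives during $W$, so every remaining edge is deleted.

*Case 2: early tests.* Take $m=1$, $\gamma=1$, $d=\lceil\log^2u\rceil$ and a small constant $\lambda\le1/4$. Let $X$ be uniform on the $2d$ vectors $e_k$ and $\sqrt\lambda\,e_k$, so that $\lambda_x\ge1/(2d)$. Rewards in the directions $k\ge3$ are independent uniform signs.

W.h.p. each user arrives between $d/2$ and $2d$ times in each of $(0,ud]$ and $(ud,2ud]$. Both intervals lie in the exploration phase. Condition on such arrivals, fix users $i\ne j$, and consider the first arrival of $i$ in the second interval. Both sample counts lie in $[d/2,4d]$, so the threshold is $O\big(\sqrt{d\log(1+4/\lambda)}\big)$.

Call a direction $k\ge3$ *exposed* if $j$ has never sampled it and $i$ has sampled it exactly once, with length $\sqrt\lambda$. Each direction is exposed with probability at least $\frac14(1-1/d)^{8d}=\Omega(1)$. Changing one of the at most $8d$ samples changes the number of exposed directions by at most $2$. By McDiarmid's inequality, this number is $\Omega(d)$ except with probability $e^{-\Omega(d)}=o(u^{-2})$.

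In an exposed direction the two estimates differ by $1/(2\sqrt\lambda)$, so their distance is $\Omega(\sqrt{d/\lambda})$. The implied constants in Case 2 are absolute. For a small enough constant $\lambda$, the distance therefore exceeds the threshold, and w.h.p. every edge is deleted by round $2ud$. ∎

## D Technical Inequalities

**Ville's inequality (Ville, 1939).** If $(Z_t)$ is a nonnegative supermartingale with deterministic $Z_0>0$, then $\Pr[\sup_tZ_t>Z_0/\delta]\le\delta$.

**Chernoff bound.** If $N$ is binomial with mean $\mu$ and $0<a<1$, then $\Pr[N\le(1-a)\mu]\le e^{-a^2\mu/2}$ and $\Pr[N\ge2\mu]\le e^{-\mu/3}$.

**McDiarmid's inequality (McDiarmid, 1989; used only in Appendix C).** Let $Y$ be a function of $q$ independent variables that changes by at most $b$ when one variable is changed. Then $\Pr[Y\le\mathbb EY-s]\le e^{-2s^2/(qb^2)}$ for all $s>0$.
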